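# The Price of an Unknown Horizon for the Generalized Kelly Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viswanathan [1] found the optimal bets on a biased coin for a player with extraneous wealth $w$ and a concave utility. Unlike the Kelly strategy, that solution needs the number of flips in advance. This note determines how well a player can do without it.

We measure a strategy by its worst ratio, over all horizons, of the optimal certainty equivalent to its own. As $w\to\infty$, the best possible ratio has three regimes, according to the relative risk aversion $\gamma$. For $\gamma<1$ it tends to $1$. For log utility it tends to $\exp(e^{1-e})\approx1.196$, *whatever the bias of the coin*. For $\gamma>1$ it is asymptotic to $C\log w/(\log\log w)^2$, with an explicit constant $C$. The lower bounds hold for all strategies, and explicit strategies match them.

We also show that the Kelly strategy is the unique minimax strategy for log utility when neither the horizon nor $w$ is known. Lastly, we give a smooth concave utility for which every strategy has an infinite ratio.

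## 1 Setup

The game is that of [1]. A coin shows heads with known probability $p\in(1/2,1)$. The player starts with game wealth $g_0=1$ and, before each flip, stakes a proportion $b\in[0,1]$ of the current game wealth on heads at even odds. Extraneous wealth $w$ cannot be staked. If the game ends after $f$ flips, the reward is $F(w+g_f)$.

A *strategy* may use $p$, $w$, $F$ and all past flips, but not $f$. The experiment behind [1] was of this kind, since it fixed a playing time rather than a number of flips [2]. Our lower bounds also allow bets on tails. Randomization does not help, since averaging wealth processes cannot lower a concave expected utility.

The certainty equivalent of a strategy at horizon $f$ is
$$\mathrm{CE}_f(g)=F^{-1}\big(\mathbb E_pF(w+g_f)\big).$$
Let $\mathrm{CE}^*_f$ be its maximum, which is attained by the $f$-flip solution of [1]. We call $\mathrm{CE}^*_f/\mathrm{CE}_f(g)$ the *ratio* at $f$. For $F(x)=x^{1-\gamma}/(1-\gamma)$, read as $\log x$ when $\gamma=1$, the price of an unknown horizon is
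$$\Pi_\gamma(w)=\inf_g\ \sup_{f\ge1}\ \frac{\mathrm{CE}^*_f}{\mathrm{CE}_f(g)} .$$
When $w=0$, one constant bet is optimal at every horizon [3, 4], so $\Pi_\gamma(0)=1$.

That extraneous wealth makes the best bet depend on the horizon is shown in [1], and by Garivaltis [5] in a model with two accounts. The closest quantitative result we know is that of Guasoni, Muhle-Karbe and Xing [6]. They fix the utility and give conditions under which the ratio of the power-utility portfolio tends to $1$ as the horizon grows. Our losses occur at intermediate horizons, of order $\log w$, which such a limit does not see. Larsen and Yu [7] construct a market where leaving one fixed-horizon optimizer early is very costly. Neither result bounds the loss of *all* strategies from below. Prices of an unknown horizon have also been studied in online learning [8] and for log-optimal e-processes [9]. We know of no earlier determination of $\Pi_\gamma(w)$.

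## 2 Convenient notation

Fix $p$ and $\gamma$. Asymptotic statements refer to $w\to\infty$, with the other parameters fixed. Put
$$L=\log w,\qquad \ell=\log L .$$

Define $r\in(1/2,1)$ and $\Delta$ by
$$\Delta=\log\frac r{1-r}=\frac1\gamma\log\frac p{1-p}.$$
Let $W_n$ be the wealth produced by the constant bet $2r-1$. It is multiplied by $2r$ on heads and by $2(1-r)$ on tails. For $\gamma=1$ this is the Kelly strategy.

*Without a subscript, $\mathbb P$ and $\mathbb E$ refer to a coin of bias $r$.* This is the standard change of measure for power utility (see [10]). Put
$$s_n=\frac w{W_n},\qquad M_n=\frac{g_n}{W_n},\qquad T_n=s_n+M_n .$$
The wealth at a node of the game tree is the plain average of the wealths at its two children. Hence $s$, $M$ and $T$ are nonnegative $\mathbb P$-martingales.

Conversely, let $Y\ge0$ be an integrable function of the flips, and let $M_n$ be its conditional mean after $n$ flips. Then $W_nM_n$ has the averaging property, so it is a wealth process starting from $\mathbb EY$. We call this *buying* $Y$. If changing a tail to a head never lowers $Y$, all the bets lie in $[0,1]$. Every $Y$ that we buy has this property.

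Let $\psi(\lambda)=\log\mathbb EW_1^\lambda$, and
$$\mu=\psi'(0)=r\log(2r)+(1-r)\log(2-2r)>0,\qquad \sigma^2=\psi''(0)=r(1-r)\Delta^2 .$$
The density $W_n^\lambda e^{-n\psi(\lambda)}$ turns the coin into one with log-odds $(1+\lambda)\Delta$, the *$\lambda$-tilted coin*. The true coin has $\lambda=\gamma-1$, so
$$\mathbb E_p(w+g_f)^{1-\gamma}=e^{-f\psi(\gamma-1)}\,\mathbb ET_f^{1-\gamma}.\tag{1}$$
Thus for every $\gamma$, including $\gamma=1$, a player who knows $f$ maximizes $\mathbb EF(T_f)$.

Put $\varphi_f(t)=\mathbb E(t-s_f)_+$ and define $c_f$ by $\varphi_f(c_f)=1$. The solution of [1] buys $Y_f=(c_f-s_f)_+$, which gives
$$T_f^*=\max(s_f,c_f).$$
To verify its optimality, take means in $F(T_f)\le F(T_f^*)+F'(c_f)(M_f-Y_f)$.

## 3 The exact price for log utility & extraneous wealth

In this section $\gamma=1$ and $r=p$. The *regret* at $f$ is the logarithm of the ratio, that is, the expected utility lost.

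**Theorem 1.** *For every $p\in(1/2,1)$,*
$$\log\Pi_1(w)=e^{1-e}+O(\varepsilon),\qquad \varepsilon=\ell^2/\sqrt L .$$
*More generally, give the player who does not know $f$ a fixed initial game wealth $K\ge1$, while the player who knows $f$ still starts from $1$. The least worst-case regret is then $e^{1-eK}+O(\varepsilon)$.*

We rank the paths by how soon the Kelly wealth overtakes $w$. Let
$$\tau=\min\{n:s_n\le1/L\},\qquad U_n=\mathbb P(\tau\le n).$$
Since $\mu>0$, $U_n$ rises from $0$ to $1$.

We have $s_n\ge w2^{-n}$, so $s_n<L$ requires $n\ge(L-\ell)/\log2$. Binomial probabilities are $O(n^{-1/2})$, and the values of $\log s_n$ are spaced $\Delta$ apart. Therefore, uniformly in $n$,
$$\mathbb P\big(\tfrac1{2L}<s_n<L\big)=O(\ell/\sqrt L),\qquad\text{and hence}\qquad U_n-U_{n-1}=O(\ell/\sqrt L).\tag{2}$$

The advantage of a strategy over Kelly is
$$X_f=\log\frac{w+g_f}{w+W_f}=\log\frac{s_f+M_f}{s_f+1}.$$

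**Lemma.** *Let the initial game wealth be $K$. The following bounds are uniform in $f$, in the strategy and in $h$.*

*(a) For every strategy there is a function $z>0$, constant on each interval $(U_{n-1},U_n]$, with $\int_0^1z\le K+1/L$ and*
$$\mathbb EX_f\le\int_0^{U_f}\log z+O(\varepsilon)\quad\text{for all }f.$$

*(b) For every nonincreasing $h\ge0$ with $\int_0^1h=K$ there is a strategy with*
$$\mathbb EX_f\ge\int_0^{U_f}\log h-O(\varepsilon)\quad\text{for all }f.$$

*Proof.* Let $B=\{1/L<s_f<L\}$. If $\tau>f$, then either $s_f\ge L$ or $B$ occurs.

(a) Let $z=\mathbb E[T_n\mid\tau=n]$ on $(U_{n-1},U_n]$. Optional stopping gives $\int z\le K+1/L$. Since $X_f\le\log T_f$, Jensen's inequality bounds the contribution of $\{\tau\le f\}$ by $\int_0^{U_f}\log z$.

Where $s_f\ge L$ we have $X_f\le M_f/L$. On $B$ we use $X_f\le\log(1+M_f)$. By Jensen's inequality and (2), this contributes at most $\mathbb P(B)\log(1+K/\mathbb P(B))=O(\varepsilon)$.

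(b) Buy $Y$, the average of $h$ over $(U_{\tau-1},U_\tau]$. It costs $K$. On $\{\tau\le f\}$ we have $M_f=Y$, so $X_f\ge\log Y-s_f$. Here $\mathbb E[\log Y;\tau\le f]\ge\int_0^{U_f}\log h$ by Jensen's inequality, and $\mathbb E[s_f;\tau\le f]\le1/L$.

Elsewhere we use $X_f\ge-\log(1+1/s_f)$. This is at least $-1/L$ when $s_f\ge L$, and at least $-\log(1+L)$ on $B$. Now apply (2). ∎

*Proof of Theorem 1.* First consider the player who knows $f$ and starts from $1$, with advantage $X_f^*$. Use (a) with Jensen's inequality, and (b) with $h=\mathbf 1_{[0,U_f]}/U_f$ (or $h=1$ if $U_f=0$). This gives
$$\mathbb EX_f^*=U_f\log(1/U_f)+O(\varepsilon).\tag{3}$$

For $0<\alpha<1$ let
$$h_\alpha(u)=\frac1{e\max(u,\alpha)},\qquad\text{so that}\qquad\int_0^1h_\alpha=\frac{1+\log(1/\alpha)}e .$$
Direct integration gives
$$\int_0^u\log h_\alpha\ \ge\ u\log(1/u)-\alpha,\qquad\text{with equality for }u\ge\alpha.\tag{4}$$
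When $\alpha=e^{1-eK}$, the function $h_\alpha$ has integral $K$. The upper bound follows from (b), (3) and (4).

For the lower bound, suppose that a strategy has regret at most $A$ at every horizon. We may assume $0\le A\le1/2$. By (a) and (3), there is an $\alpha=A+O(\varepsilon)$ in $(0,1)$ such that
$$\int_0^u\log z\ \ge\ u\log(1/u)-\alpha\tag{5}$$
at every $u=U_f$. Between consecutive such points the left side is linear, and by (2) the right side varies by $O(\varepsilon)$. After increasing $\alpha$ by $O(\varepsilon)$, (5) therefore holds for all $u<1$. It holds at $u=1$ by taking a limit.

By (4) and (5), the function $\Psi(u)=\int_0^u\log(z/h_\alpha)$ is nonnegative on $[\alpha,1]$. We now use $z\ge h_\alpha+h_\alpha\log(z/h_\alpha)$ and integrate by parts:
$$K+\frac1L\ \ge\ \int_0^1h_\alpha+\frac1e\Big(\Psi(1)+\int_\alpha^1\frac{\Psi(u)}{u^2}\,du\Big)\ \ge\ \frac{1+\log(1/\alpha)}e .$$
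Hence $A\ge e^{1-eK}-O(\varepsilon)$. ∎

The strategy just built uses $w$, and this cannot be avoided.

**Theorem 2.** *The Kelly strategy has regret at most $1/e$ for all $w$ and $f$, and its worst regret over $f$ tends to $1/e$ as $w\to\infty$. Every other strategy that starts from $1$ and does not depend on $w$ has regret greater than $1/e$ for some $w$ and $f$.*

*Proof.* The first claim is immediate from the classical fact $\mathbb EM_f\le1$ (see [11]), since every competitor has $X_f\le\log\max(1,M_f)\le M_f/e$. The second follows from (2) and (3), since $u\log(1/u)$ has maximum $1/e$.

For the third, the martingale $M$ does not depend on $w$ and converges almost surely to some $M_\infty$ with $\mathbb EM_\infty\le1$. Let $f\to\infty$ with $\log w=f\mu+x\sigma\sqrt f$, where a standard normal variable exceeds $x$ with probability $1/e$. We have
$$\mathbb P(s_f\le1/L)\le U_f\le\mathbb P(s_f\le1)+1/L .$$
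So $U_f\to1/e$ by the central limit theorem, and $\mathbb EX_f^*\to1/e$ by (3).

Fix $\theta\in(0,1)$. The probability that $s_f\le\theta$ tends to $1/e$, even conditionally on any fixed initial flips. By approximation, $\mathbb E[Z;s_f\le\theta]\to\mathbb EZ/e$ for every integrable $Z$.

On $\{s_f\le\theta\}$ we have $X_f\le\log(\theta+M_f)$. The right side is bounded in $L^2$, so it converges in $L^1$. On $\{s_f\ge1/\theta\}$ we have $X_f\le\theta M_f$. The remaining event has vanishing probability and contributes at most $o(1)$, as in the Lemma. Letting $f\to\infty$ and then $\theta\to0$ gives
$$\limsup_f\mathbb EX_f\le\tfrac1e\,\mathbb E\log M_\infty .$$
The right side is negative unless $M_\infty=1$ almost surely. In that case $M_n\ge1$ by Fatou's lemma and $\mathbb EM_n=1$, so the strategy is Kelly's. ∎

## 4 Example

Take $p=0.6$ and $w=20$, as in [1]. The optimal bet for one flip is the whole game wealth. That bet ruins the player with probability $0.4$, so any strategy that makes it has unbounded regret over long horizons. Some compromise is needed.

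For large $w$, Theorem 1 identifies the best compromise. On the fastest $17.9\%$ of paths, the player arranges to hold $e^{e-2}\approx2.05$ times the Kelly wealth at time $\tau$. On a slower path at quantile $u$, the multiple is $1/(eu)$. After time $\tau$ the player makes the Kelly bet.

The limiting guarantees are the same for every $p$:

| The strategy may use | Least worst-case regret | Share of the optimal certainty equivalent |
|---|---|---|
| $w$ and $f$ | $0$ | $100\%$ |
| $w$ only | $e^{1-e}\approx0.179$ | $83.6\%$ |
| neither | $1/e\approx0.368$ | $69.2\%$ |

Doubling the initial game wealth lowers $0.179$ to about $0.012$. No fixed multiple lowers it to zero.

## 5 The price for more general utility functions

**Theorem 3.** *If $0<\gamma<1$, then $\Pi_\gamma(w)=1+O(w^{-c})$ for some $c>0$. If $\gamma>1$, then*
$$\Pi_\gamma(w)\sim C\,\frac{\log w}{(\log\log w)^2},\qquad C=\gamma^{-1/(\gamma-1)}\Big(1-\frac1\gamma\Big)^2\frac{\sigma^2}\mu .$$

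This section proves the first claim and the lower bound in the second. Section 6 gives the matching strategy.

**Risk aversion below one.** Let $\gamma<1$, so that $r>p$. By subadditivity, (1) with $w=0$, and Jensen's inequality, every strategy has
$$\mathbb E_p(w+g_f)^{1-\gamma}\le w^{1-\gamma}+\mathbb E_pW_f^{1-\gamma}.$$
Let $B$ be the event that at least $f(p+r)/2$ flips are heads. The constant bet $2r-1$ gives
$$\mathbb E_p(w+W_f)^{1-\gamma}\ge w^{1-\gamma}\,\mathbb P_p(B^c)+\mathbb P(B)\,\mathbb E_pW_f^{1-\gamma}.$$
Both probabilities are at least $1-e^{-f(r-p)^2/2}$ by Hoeffding's inequality. This settles the horizons with $2^f>\sqrt w$. At the other horizons every strategy has $g_f\le\sqrt w$, so the ratio is at most $1+w^{-1/2}$.

**The decisive horizons.** From now on $\delta=\gamma-1>0$. Put $V_f=\mathbb E(T_f^*)^{-\delta}$. By (1), the ratio at $f$ is $(\mathbb ET_f^{-\delta}/V_f)^{1/\delta}$.

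Let $D(\lambda)=(1+\lambda)\psi'(\lambda)-\psi(\lambda)$. It increases on $[0,\infty)$, with $D(0)=\mu$ and $D'(0)=\sigma^2$. Let $J$ be the set of integers $f$ with
$$L/D(\ell^{-2/3})\le f\le L/D(\ell^{-3}).$$
On this range define $\lambda=\lambda_f\in[\ell^{-3},\ell^{-2/3}]$ by $fD(\lambda)=L$. All estimates below are uniform on $J$. Treating $f$ as real, we have
$$f\sim L/\mu,\qquad d\lambda/df\sim-\mu^2/(\sigma^2L).\tag{6}$$

Define $a=a_f$ by
$$a^{1+\lambda}=\lambda\sigma\sqrt{2\pi f}\ e^{\lambda L-f\psi(\lambda)}.\tag{7}$$
The main term of $\log a$ is
$$\frac{\lambda L-f\psi(\lambda)}{1+\lambda}=L-f\psi'(\lambda).$$
The partial derivative of the left side in $\lambda$ is $(L-fD(\lambda))/(1+\lambda)^2=0$. Its total derivative in $f$ is therefore $-\psi(\lambda)/(1+\lambda)$. The rest of $\log a$ is $O(\ell)$, and has derivative $O(\ell^3/L)$ in $f$. Hence
$$\log a_f=o(L),\qquad (\log a_f)'\sim-\mu\lambda .\tag{8}$$

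We estimate the law of $s_f$ by tilting, as in [12]. Under the $\lambda$-tilted coin, $\log s_f$ has mean $L-f\psi'(\lambda)=\log a+O(\ell)$. By the local de Moivre–Laplace theorem, each value has tilted probability at most $(1+o(1))\Delta/(\sigma\sqrt{2\pi f})$. Asymptotic equality holds within $L^{1/4}$ of $\log a$. Undoing the tilt, each possible value $t$ of $s_f$ satisfies
$$\mathbb P(s_f=t)\le(1+o(1))\,\lambda\Delta\,q_f(t),\qquad q_f(t):=a^{-1}(t/a)^\lambda,$$
with asymptotic equality when $|\log(t/a)|\le L^{1/4}$.

Successive values of $s_f$ differ by a factor $e^\Delta$. Also $\lambda\to0$ and $\lambda L^{1/4}\to\infty$. Summing geometric series gives, for every $t$ with $|\log(t/a)|\le\ell^2$,
$$\begin{gathered}\mathbb P(s_f\le t)\sim q_f(t),\qquad \mathbb E[(s_f/t)^{\lambda\delta};s_f\le t]\sim q_f(t)/\gamma,\\ \mathbb E[s_f/t;s_f\le t]+\mathbb E[(t/s_f)^\delta;s_f>t]=O(\lambda)\,q_f(t).\end{gathered}\tag{9}$$
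In particular $\varphi_f(t)\sim(t/a)^{1+\lambda}$. It follows that
$$c_f\sim a_f,\qquad V_f\sim a_f^{-\gamma}.\tag{10}$$

**The target wealths.** Fix $A>0$ and consider the trial ratio $\rho=AL/\ell^2$. Put
$$h_f=a_f(\gamma\rho^\delta)^{-1/(\delta-\lambda)},\qquad u_f=q_f(h_f).$$
The points $(u_f,h_f)$ play the part of the curve $h_\alpha$ in Section 3. The quantity $\log(h_f/a_f)$ is $O(\ell)$, with derivative $O(\ell/L)$ in $f$. Thus
$$u_fh_f^{-\delta}=\gamma\rho^\delta a_f^{-\gamma},\qquad(\log u_f)'\sim\mu\lambda,\qquad(\log h_f)'\sim-\mu\lambda.\tag{11}$$

Let $\beta=\gamma\ell/\delta$. We have $\frac{1+\lambda}{\delta-\lambda}=\frac1\delta+\frac{\gamma\lambda}{\delta^2}+O(\lambda^2)$, and both $\lambda^2\ell$ and $\lambda\log\ell$ tend to $0$. So
$$u_fh_f=(h_f/a_f)^{1+\lambda}\sim\gamma^{-1/\delta}\rho^{-1}e^{-\beta\lambda}.\tag{12}$$
Since $\beta\ell^{-3}\to0$ and $\beta\ell^{-2/3}\to\infty$, (6) now gives
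$$\sum_{f\in J}\mu\lambda_fu_fh_f\sim\frac{\sigma^2L}{\mu}\,\gamma^{-1/\delta}\rho^{-1}\int_0^\infty\lambda e^{-\beta\lambda}\,d\lambda=\frac CA.\tag{13}$$

**The lower bound.** Let $A<C$. Fix $\eta\in(0,1/2)$ small enough that $(1-\eta)^2C>A$. Suppose that some strategy has
$$\mathbb ET_f^{-\delta}\le(1-2\eta)\rho^\delta V_f\qquad\text{for all }f\in J.\tag{14}$$
We show that this is impossible for large $w$.

Let $d_f=(1-\eta)(u_f-u_{f-1})>0$, with $u_{f-1}$ read as $0$ at the first point of $J$. All sums below are restricted to $J$. Away from the first point, (8) and (11) give
$$d_f\sim(1-\eta)\mu\lambda_fu_f,\qquad d_fh_f^{-\delta}\sim(1-\eta)\rho^\delta\big(a_f^{-\gamma}-a_{f-1}^{-\gamma}\big).$$
At the first point, $d_fh_f^{-\delta}\ge(1-\eta)\rho^\delta a_f^{-\gamma}$. Telescoping and (10) give
$$\sum_{n\le f}d_nh_n^{-\delta}\ge(1-2\eta)\rho^\delta V_f .\tag{15}$$

Next we choose weights $\chi_n\ge0$ with $\sum_n\chi_n\le1$. The weight $\chi_n$ will depend on the first $n$ flips, vanish unless $s_n\le\eta h_n$, and have mean $d_n$. By (9), $\mathbb P(s_n\le\eta h_n)\sim\eta^\lambda u_n\sim u_n$, so this probability is at least $(1-\eta)u_n$. Given the earlier weights, the variable
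$$\Big(1-\sum_{k<n}\chi_k\Big)\mathbf 1\{s_n\le\eta h_n\}$$
therefore has mean at least $d_n$. Scale it down to obtain $\chi_n$.

Let $z_n=\mathbb E[\chi_nT_n]/d_n$. Since $M$ is a martingale with mean $1$,
$$\sum_n d_nz_n\le1+\eta\sum_n d_nh_n .\tag{16}$$
Since $T$ is a martingale, Jensen's inequality, (14) and (15) give
$$\sum_{n\le f}d_nz_n^{-\delta}\le\mathbb ET_f^{-\delta}\le\sum_{n\le f}d_nh_n^{-\delta}\qquad\text{for all }f\in J.$$

We finish with the classical majorization argument, which combines a tangent line with summation by parts. Convexity of $x^{-\delta}$ gives
$$\sum_n d_n(z_n-h_n)\ge\frac1\delta\sum_n h_n^\gamma\cdot d_n\big(h_n^{-\delta}-z_n^{-\delta}\big).$$
The right side is nonnegative, because $h_n^\gamma$ is positive and decreasing while the other factors have nonnegative partial sums. So (16) and (13) give
$$1\ge(1-\eta)\sum_n d_nh_n\ge(1-\eta)^2\,C/A-o(1),$$
a contradiction.

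Letting $\eta\to0$ and then $A\to C$, we conclude that *every strategy has ratio at least $(C-o(1))L/\ell^2$ at some horizon in $J$.*

The solution in [1] covers all smooth concave utilities. In that generality, nothing can be guaranteed without the horizon.

**Corollary 4.** *Let $w_1=2$, $w_{k+1}=e^{w_k}$, and*
$$F(x)=-\sum_{k\ge1}\frac{\sqrt{w_k}}{w_k+x}.$$
*On $[0,\infty)$ this utility is bounded, analytic, increasing and strictly concave, with relative risk aversion below $2$. For $w=0$ and every $p\in(1/2,1)$, every strategy has unbounded ratio.*

*Proof.* The properties of $F$ follow term by term. Take $k$ large and put $v=w_k$. Use the notation above for $\gamma=2$ and extraneous wealth $v$. For $f\in J$, let $g^*$ be the optimizer of that problem and $Q$ its certainty equivalent. By (1), (8) and (10),
$$Q=e^{f\psi(1)}v^{o(1)}=v^{\psi(1)/\mu+o(1)},\qquad\text{where }\psi(1)>\mu .$$

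Put $G=-F-\sum_{j>k}w_j^{-1/2}$. For attainable wealths $0\le x\le2^f=v^{O(1)}$, the terms $j>k$ contribute between $-e^{-v}$ and $0$ to $G$. Also $\sum_{j<k}\sqrt{w_j}\le L=\log v$. Hence
$$\frac{\sqrt v}{v+x}-e^{-v}\le G(x)\le\frac{\sqrt v}{v+x}+\frac Lx .$$

The wealth $(g_f^*+W_f)/2$ has $\mathbb E_pG\le2\sqrt v/Q+2Le^{-f\psi(1)}\le3\sqrt v/Q$. Its certainty equivalent for $F$ is thus at least $Q/4-v\ge Q/5$.

Suppose that $g$ has ratio at most $B$ for $F$ at every horizon. Then
$$\sqrt v\ \mathbb E_p(v+g_f)^{-1}\le G\big(Q/(5B)\big)+e^{-v}\le6B\sqrt v/Q .$$
So $g$ has ratio at most $6B$ throughout $J$ in the problem with $\gamma=2$. For large $k$ this contradicts the lower bound. ∎

## 6 A matching strategy

Let $\gamma>1$ and $A>C$, and fix $m$ with $C/A<m<1$. We divide the game wealth into accounts that are played separately.

The main account is a mixture of constant bets, in the manner of Robbins [13] and Cover [14]. For each $\lambda>0$ it assigns capital
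$$\nu(\lambda)\,d\lambda=m\beta^2\lambda e^{-\beta\lambda}\,d\lambda$$
to the constant bet $\tanh((1+\lambda)\Delta/2)$, which multiplies its capital by $W_n^{1+\lambda}e^{-n\psi(\lambda)}$. This account costs $m$. The other accounts will cost $o(1)$ in total.

**Horizons in $J$.** Let $\lambda=\lambda_f$ and keep only the bets with parameter $\lambda+t$, where $|t|\le L^{-1/3}$. On this range $\nu(\lambda+t)\sim\nu(\lambda)$ and
$$\psi(\lambda+t)\le\psi(\lambda)+t\psi'(\lambda)+(1+o(1))\sigma^2t^2/2 .$$
Pairing $t$ with $-t$ and using $\cosh\ge1$ removes the term linear in $t$ from the exponent. So on every path,
$$M_f\ge(1-o(1))\,\nu(\lambda)\sqrt{\frac{2\pi}{f\sigma^2}}\ W_f^\lambda e^{-f\psi(\lambda)}=(1-o(1))\,\frac{\nu(\lambda)}{\lambda\sigma^2f}\,a_f^{1+\lambda}s_f^{-\lambda},$$
where the equality uses (7).

By (6) and (12), $\nu(\lambda)/(\lambda\sigma^2f)\sim(mA/C)(h_f/a_f)^{1+\lambda}$. As $mA/C>1$, we get $M_f\ge h_f(h_f/s_f)^\lambda$ for large $w$.

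Use $T_f\ge M_f$ where $s_f\le h_f$, and $T_f\ge s_f$ elsewhere. Then (9), (10) and (11) give
$$\mathbb ET_f^{-\delta}\le(1+o(1))\,h_f^{-\delta}u_f/\gamma=(1+o(1))\,\rho^\delta V_f .$$
The ratio is at most $(1+o(1))\rho$ throughout $J$.

**Later horizons.** There are $O(L/\ell^3)$ horizons between $J$ and $L/\mu$. For each of them, buy $Y_f/\rho$. This gives $T_f\ge T_f^*/\rho$, at a total cost of $O(1/\ell)$.

For $f\ge L/\mu$, the central limit theorem gives $\mathbb P(s_f\le1/2)\ge1/3$. Hence $c_f\le4$ and $V_f\ge4^{-\delta}/3$. Buying the constant $1/\ell$ once makes the ratio $O(\ell)$ at all these horizons.

**Earlier horizons.** For each $f$ before $J$, buy $(c_f/\rho-s_f)_+$. Again $T_f\ge T_f^*/\rho$. It remains to bound the cost $\varphi_f(c_f/\rho)$.

Let $\theta=\ell^{-2/3}/2$, let $r'$ be the bias of the $\theta$-tilted coin, and put $t=e^{L-f\psi'(\theta)}$. With $j$ heads, $s_f$ equals
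$$s(j)=te^{-\Delta(j-fr')}.$$

We first show that $c_f<t$. Take $j=\min(f,\lceil fr'\rceil+1)$, so that $1-r'\le j-fr'\le2$. Its tilted probability is at least a constant times $f^{-1/2}$, and $t-s(j)$ is at least a constant times $t$. Undoing the tilt gives
$$\varphi_f(t)\ge\text{const}\cdot f^{-1/2}e^{L-fD(\theta)}.$$
Since $f<L/D(2\theta)$, the exponent is at least a constant times $L\theta$. So $\varphi_f(t)>1$, and $c_f<t$.

Write $P_j$ for the $\mathbb P$-probability of $j$ heads. If $s(j)<c_f$, then $j>fr'$. For $fr'<j\le f$,
$$\frac{P_{j+1}}{P_j}=\frac{f-j}{j+1}\,e^\Delta\le e^{-\theta\Delta}.$$
With $n=\lfloor(\log\rho)/\Delta\rfloor$, shifting the head count by $n$ gives
$$\varphi_f(c_f/\rho)\le e^{-n\Delta}\sum_jP_{j+n}\,(c_f-s(j))_+\le e^{-(1+\theta)n\Delta}\varphi_f(c_f)=O(\rho^{-1-\theta}).$$
There are $O(L)$ such horizons, so their total cost is $O(\ell^2e^{-\ell^{1/3}/3})=o(1)$.

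Together the accounts cost $m+o(1)<1$, and the ratio is at most $(A+o(1))L/\ell^2$ at every horizon. Letting $A\to C$ completes the proof of Theorem 3. ∎

## 7 Conclusion

The strategy of [1] cannot be freed from its horizon without loss. Among power utilities, log utility is the boundary case. Below it the loss vanishes, at it the loss tends to a constant that does not depend on the coin, and above it the loss is unbounded.

These results are asymptotic in $w$, and our error terms decay slowly, especially for $\gamma>1$. The constants should not be read as numerical estimates for small games. We leave open whether $\log\Pi_1(w)\le e^{1-e}$ holds for every finite $w$.

## References

[1] A. Viswanathan, Generalizing the Kelly strategy, arXiv:1611.09130 (2016).

[2] V. Haghani and R. Dewey, Rational decision-making under uncertainty: observed betting patterns on a biased coin, working paper (2016).

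[3] J. L. Kelly, A new interpretation of information rate, *Bell System Technical Journal* 35 (1956).

[4] J. Mossin, Optimal multiperiod portfolio policies, *Journal of Business* 41 (1968).

[5] A. Garivaltis, Recursive overbetting of a satellite investment account, arXiv:2206.11105 (2022).

[6] P. Guasoni, J. Muhle-Karbe and H. Xing, Robust portfolios and weak incentives in long-run investments, arXiv:1306.2751 (2013).

[7] K. Larsen and H. Yu, Horizon dependence of utility optimizers in incomplete models, arXiv:1006.5057 (2010).

[8] H. Luo and R. E. Schapire, Towards minimax online learning with unknown time horizon, arXiv:1307.8187 (2013).

[9] A. Corenflos, An iterated-logarithm price of anytime validity for log-optimal e-processes, arXiv:2611.11874 (2026).

[10] P. Guasoni and S. Robertson, Portfolios and risk premia for the long run, *Annals of Applied Probability* 22 (2012).

[11] R. M. Bell and T. M. Cover, Competitive optimality of logarithmic investment, *Mathematics of Operations Research* 5 (1980).

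[12] R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, *Annals of Mathematical Statistics* 31 (1960).

[13] H. Robbins, Statistical methods related to the law of the iterated logarithm, *Annals of Mathematical Statistics* 41 (1970).

[14] T. M. Cover, Universal portfolios, *Mathematical Finance* 1 (1991).
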